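# The Exact Existence Threshold of Sparse Logistic Collaborative Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse logistic collaborative regression fits two classifiers, with $s_1$ and $s_2$ features, to two datasets on the same $n$ subjects and penalizes their disagreement. It has a minimizer even on separable data, provided any $s_1+s_2$ columns are linearly independent. This hypothesis forces $s_1+s_2\le n$, and we ask how far beyond $n$ the penalty keeps its protective effect. With preassigned Gaussian features and random labels, the protection lasts until $3n/2$. With selected features, it ends at once. For correlated Gaussian datasets with $\log n\le s_j\le n$ and $s_j\log(p_j/s_j)\ge Cn$, where $p_j$ counts the available features, we prove that a minimizer exists if and only if $s_1+s_2\le n$. This holds for all $2^n$ labelings simultaneously with probability at least $1-e^{-n}$. For proportional sparsity levels, $O(n)$ available features suffice. The proof constructs two sparse classifiers that agree exactly and make no training error.

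## 1 Introduction

When two kinds of measurements are recorded on the same subjects, one can fit a predictor to each and ask the two predictors to agree [4, 7]. For binary responses, Sun, Kong and Zhou [16] introduced the sparse logistic collaborative regression (SLCoRe) problem

$$
\begin{aligned}
\min_{\theta_1,\theta_2}\quad & f(\theta_1,\theta_2):=\frac1n\Big[a\,\ell(X\theta_1)+b\,\ell(Z\theta_2)+\frac c2\|X\theta_1-Z\theta_2\|^2\Big]\\
\text{s.t.}\quad&\|\theta_1\|_0\le s_1,\quad \|\theta_2\|_0\le s_2 .
\end{aligned}\tag{1.1}
$$

Here $X\in\mathbb R^{n\times p_1}$ and $Z\in\mathbb R^{n\times p_2}$ are the datasets, $a,b,c>0$, and $\ell(u):=\sum_i\log(1+e^{-y_iu_i})$ for labels coded as $y\in\{\pm1\}^n$. We assume throughout that $1\le s_j\le\min\{n,p_j\}$.

Ordinary logistic regression has no minimizer when the labels are separable [1]. The agreement penalty removes this defect: by [16, Theorem 3.3], problem (1.1) has a global minimizer for every $y$ if any $s_1+s_2$ columns of $[X~Z]$ are independent. However, that assumption cannot hold when $s_1+s_2>n$, as is the case in five of the eight real-data classification settings of [16]. *Is the bound $s_1+s_2\le n$ an artifact of the proof, or is it the point where the estimator ceases to exist?*

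For one dataset without feature selection, existence is well understood. Cover [3] treated random labels, Candès and Sur [2] found the phase transition for the Gaussian logistic model, and extensions appear in [8, 17]. Xu, Ohzeki and Kabashima [21] studied one dataset with feature selection by the non-rigorous replica method. In random matrix theory, Rademacher and Shu [11] showed that linearly many Gaussian columns contain a square submatrix with an exponentially small singular value, and Shmalo [13] found the exact exponent. Those results produce two sparse scores that nearly coincide, but give no control of their signs. To destroy the minimizer of (1.1), the scores must coincide exactly and have $n$ prescribed signs. When $s_1+s_2=n+1$, a given pair of supports achieves this with probability only $2^{1-n}$.

Our contributions are as follows.

I) For Gaussian data with a well-conditioned joint covariance, $s_j\ge\log n$ and $s_j\log(p_j/s_j)\ge Cn$, we show that the threshold is exactly $s_1+s_2=n$, for all labelings at once (Theorem 5.2). The condition on $p_j$ has the right order. Without feature selection, the threshold for random labels is $3n/2$ instead (Theorem 3.1).

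II) We allow $X$ to be an arbitrary matrix and $Z$ to be a Gaussian perturbation of any matrix of controlled norm, such as a noisy copy of $X$. If $s_1+s_2>n$ and $s_2$ is proportional to $n$, the minimizer is lost for every labeling that $X$ alone separates with margin $\mu$, as soon as $p_2/n$ exceeds a polynomial in $1/\mu$ (Theorem 5.1).

III) Both results rest on a column selection algorithm. It finds $s$ columns whose span meets a given $(n+1-s)$-dimensional subspace at a point close to a given vector in every coordinate (Theorem 4.1).

The algorithm borrows several ideas. Selecting fresh columns that correlate with a residual is used in sparse regression codes [19]. Coordinatewise control comes from the partial coloring method of Spencer [15], in the Gaussian form of Gluskin, Giannopoulos and Rothvoss [6, 5, 12]. The repeated clipping in Section 4.3 is in the spirit of [9]. The main new step is Lemma 4.3, which makes the residual decrease faster than the selected columns lose their conditioning, down to the last degree of freedom.

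Section 2 collects notation and tools, and Section 3 gives conditions for existence. Section 4 develops the algorithm, Section 5 derives the threshold, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $B^+$ for the pseudoinverse, and $B_T$ for the columns of $B$ indexed by $T$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries, and $\gamma_N$ is the standard Gaussian measure on $\mathbb R^N$.

**Definition 2.1.** A vector $w$ is a *common score* if $w=X\theta_1=Z\theta_2$ for a feasible pair of (1.1). A nonzero vector $w$ *separates* $y$ if $y_iw_i>0$ for all $i$. It does so *with margin* $\mu$ if $y_iw_i\ge\mu\|w\|/\sqrt n$ for all $i$.

We use the following known facts, where $\xi\sim\gamma_N$.

**(F1)** If $F$ is $L$-Lipschitz, then $\mathbb P\{F(\xi)\ge\mathbb EF(\xi)+x\}\le e^{-x^2/(2L^2)}$ for $x\ge0$.

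**(F2)** (Šidák [14]) For any vectors $v_i$,
$$\mathbb P\{|\langle v_i,\xi\rangle|\le1\text{ for all }i\}\ge\prod_i\mathbb P\{|\langle v_i,\xi\rangle|\le1\}\ge\exp\Big(-2\sum_i\|v_i\|^2\Big).$$
The last bound follows factor by factor, from Chebyshev's inequality if $\|v_i\|^2\le1/2$ and from the minimum of the normal density on $[-\sqrt2,\sqrt2]$ otherwise.

**(F3)** (Maurey [10]) For closed $K\subseteq\mathbb R^N$, we have $\mathbb E\exp(\operatorname{dist}(\xi,K)^2/4)\le1/\gamma_N(K)$.

**(F4)** (Tikhomirov [18, Theorem 1]) There are absolute constants $c_0\in(0,1]$ and $k_0$ with the following property. If $k\ge k_0$, $N\le k/3$, $B$ is any fixed $(k-1)\times N$ matrix and $G$ is standard Gaussian, then $\mathbb P\{\sigma_{\min}(B+G)\le c_0\sqrt k\}\le e^{-c_0k}$.

**(F5)** (Wendel [20], Cover [3]) A uniformly random $d$-dimensional subspace of $\mathbb R^n$ meets a given open orthant with probability
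$$\pi_n(d):=2^{1-n}\sum_{i=0}^{d-1}\binom{n-1}{i}.$$
It contains a nonzero point of the closed orthant with the same probability.

## 3 Existence Conditions

We first adapt the separation criterion of [1] to two datasets.

**Lemma 3.1.**

1) If a common score separates $y$, then the infimum in (1.1) is $0$ and is not attained.
2) If no nonzero common score $w$ satisfies $y_iw_i\ge0$ for all $i$, then (1.1) has a global minimizer.

*Proof.* 1) The function $f$ is positive and tends to zero along the positive multiples of the corresponding pair.

2) Fix two feasible supports with column spaces $U_1,U_2$, and regard $f$ as a function of the scores $(u,v)\in U_1\times U_2$. Suppose it is bounded along a sequence with $\|(u^k,v^k)\|\to\infty$. Then $u^k-v^k$ is bounded and each $y_iu_i^k$ is bounded below. A limit point of $(u^k,v^k)/\|(u^k,v^k)\|$ therefore has the form $(w,w)$ with $w\ne0$ and $y_iw_i\ge0$ for all $i$, which is excluded. So the minimum is attained on each of the finitely many pairs of supports. ∎

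**Theorem 3.1.** Let the rows of $[X~Z]$ be independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and fix $y$. Put $d:=\max\{s_1+s_2-n,0\}$, and let $q$ be the probability that (1.1) has no global minimizer.

1) We have $q\le\binom{p_1}{s_1}\binom{p_2}{s_2}\pi_n(d)$, with equality if $p_1=s_1$ and $p_2=s_2$.
2) If $s_j\log(e\max\{p_j,n\}/s_j)\le n/4$ for some $j$, then $q\le2e^{-n/6}$.

*Proof.* For fixed supports of sizes $s_1,s_2$, the two column spaces almost surely intersect in dimension $d$. The law of $[X~Z]$ is invariant under left multiplication by orthogonal matrices, so the intersection is uniformly distributed. Now 1) follows from (F5), Lemma 3.1 and a union bound. The same argument applied to the $j$th dataset alone gives
$$q\le\binom{p_j}{s_j}\pi_n(s_j)\le2^{1-n}(ep_j/s_j)^{s_j}(en/s_j)^{s_j}\le2^{1-n}e^{n/2}\le 2e^{-n/6}.\qquad∎$$

Since $\pi_n(d)=\mathbb P\{\mathrm{Bin}(n-1,1/2)<d\}$, the transition without feature selection occurs at $s_1+s_2=3n/2$, in a window of order $\sqrt n$. Between $n$ and $(3/2-\varepsilon)n$, nonexistence can thus come only from exponentially rare supports. The next section shows how to find them.

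## 4 Column Selection Algorithm

Throughout this section $A=M+G\in\mathbb R^{n\times p}$, where $M$ is deterministic with columns $m_i$ and $G$ is standard Gaussian with columns $g_i$. A column is *fresh* if $g_i$ has not yet been inspected. Our procedures abort rather than inspect more than $p/2$ columns.

A seminorm $\nu$ on $\mathbb R^n$ is *admissible* if
$$\frac1p\sum_{i=1}^p\nu(m_i)^2\le1\qquad\text{and}\qquad\mathbb E\,\nu(g)^2\le1\quad(g\sim\gamma_n).$$
At least $3p/4$ columns then satisfy $\nu(m_i)\le2$, so enough fresh columns of this kind are always available.

### 4.1 Selecting a batch

A *trial* is specified by a unit vector $u$, a level $t\ge1$, a size $N$ and an admissible $\nu$, all of which may depend on the past. It inspects $\lceil2Ne^{3t^2}\rceil$ fresh columns with $\nu(m_i)\le2$ and keeps the first $N$ that satisfy $t\le|\langle g_i,u\rangle|\le2t$. If $T$ is the set kept, we write
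$$A_T=u\tau^\top+W,\qquad\tau:=G_T^\top u,\qquad W:=M_T+(I-uu^\top)G_T.\tag{4.1}$$

**Lemma 4.1.** Let $K\subseteq\mathbb R^N$ be a closed convex set, determined by the past and by $W$, with $\gamma_N(K)\ge e^{-N/1000}$. Given the past, with probability at least $1-4e^{-N/400}$ the trial keeps $N$ columns, the columns $W_i$ of $W$ satisfy $\sum_i\nu(W_i)^2\le16N$, and we obtain $x\in K$ with $\langle\tau,x\rangle\ge tN/4$.

*Proof.* Each inspected column passes the test with probability at least $2t(2\pi)^{-1/2}e^{-2t^2}\ge e^{-3t^2}$. By Chernoff's bound, fewer than $N$ pass with probability at most $e^{-N/4}$.

Condition on the inspected values $|\langle g_i,u\rangle|$, which determine $T$. The vectors $g_i^\perp:=(I-uu^\top)g_i$, $i\in T$, remain independent standard Gaussians in $u^\perp$. The signs of the $\tau_i$ are uniform, independent of each other, and independent of these vectors.

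By Jensen's inequality, $\mathbb E\nu(Bg)^2\le1$ for every orthogonal projection $B$. In particular $\nu(\cdot)\le\|\cdot\|$. Hence $(\sum_i\nu(g_i^\perp)^2)^{1/2}$ is $1$-Lipschitz with mean at most $\sqrt N$. By (F1), it exceeds $2\sqrt N$ with probability at most $e^{-N/2}$. The triangle inequality then gives the bound on $W$.

Draw an independent $\xi'\sim\gamma_N$ and set $\xi_i:=\operatorname{sign}(\tau_i)|\xi_i'|$. Then $\xi\sim\gamma_N$ is independent of $W$. Let $x$ be the point of $K$ nearest to $\xi$. By (F3), $\|\xi-x\|\le\sqrt N/8$ except with probability $e^{N/1000-N/256}$. By (F1), $\|\xi\|_1\ge N/2$ except with probability $e^{-N/25}$. Outside these events,
$$\langle\tau,x\rangle\ge t\|\xi\|_1-\|\tau\|\,\|\xi-x\|\ge tN/2-2t\sqrt N\cdot\sqrt N/8=tN/4.\qquad∎$$

We apply the lemma with $u=r/\|r\|$, where $r$ is a residual. With $\lambda:=\|r\|/\langle\tau,x\rangle$, identity (4.1) gives
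$$r=\lambda A_Tx-\lambda Wx,\qquad0<\lambda\le\frac{4\|r\|}{tN}.\tag{4.2}$$

Fix an absolute integer $N_0\ge\max\{100,k_0\}$ and an absolute $\eta\in(0,1/(3N_0)]$ such that $4e^{-N/400}+e^{-c_0N}\le e^{-\eta N}$ for all $N\ge N_0$. Small trials fail too often for a union bound over labelings, but they are cheap to repeat.

**Lemma 4.2.** Consider a procedure whose stages have deterministic sizes $N_1,\dots,N_L\ge1$ with $\sum_lN_l\le n$. Each stage is attempted until it succeeds. Suppose an attempt at stage $l$ inspects at most $QN_l$ columns and fails with conditional probability at most $e^{-\eta N_l}$. There is an absolute $C_0$ such that, if $p\ge C_0Qn$, the procedure finishes with probability at least $1-e^{-3n}$.

*Proof.* Let $F_l$ count the failures at stage $l$, with $F_l=0$ if that stage is not reached. Multiplying conditional probabilities gives $\mathbb P\{F_l=j_l\text{ for all }l\}\le\exp(-\eta\sum_lN_lj_l)$. Therefore
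$$\mathbb E\exp\Big(\frac\eta2\sum_lN_lF_l\Big)\le(1-e^{-\eta/2})^{-n}.$$
The procedure aborts only if $Q(n+\sum_lN_lF_l)>p/2$. Markov's inequality completes the proof. ∎

### 4.2 Exact agreement

Let $\kappa\ge1$ and $\delta\in(0,1]$, and assume $\|M\|\le\kappa\sqrt p$ and $\delta n\le s\le n$. Fix a subspace $U$ of dimension $n+1-s$ and a nonzero $w\in U$, and put $H:=U\cap w^\perp$. We seek $h\in H$, small in every coordinate, such that $w-h$ is a combination of $s$ columns of $A$. Define
$$C_1:=2304\kappa\sqrt{2/\delta},\qquad C_2:=2+\frac{18\kappa}{c_0},\qquad\omega:=\frac{c_0}{4C_1},\qquad\Lambda:=\frac{3C_1C_2}{\omega}.$$

A *state with slack* $k\ge1$ consists of $s-k$ selected columns with span $V$, a vector $h\in H$ and a residual $r\ne0$, such that
$$w-h-r\in V\qquad\text{and}\qquad E:=(V+H)^\perp\text{ has dimension }k.$$
Thus $\mathbb R^n=V\oplus H\oplus E$. Let $P$ be the orthogonal projection onto $E$, and let $R$ be the projection onto $H$ along $V\oplus E$. The norm of $R$ measures how close $V$ is to meeting $H$. We call the state *aligned* if $\|Pr\|\ge\omega\|r\|$, and we define its *potential* by
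$$\Phi:=\|r\|\,\|R\|_F/k.$$

A *step of size* $N$ from an aligned state, where $N_0\le N\le k/3$, is of one of two kinds. A *free* step uses $\Pi:=I$ and is allowed only if $k\ge\delta n/2$. A *projected* step uses $\Pi:=P$. In both cases set
$$u:=\frac r{\|r\|},\quad\beta:=\|Pu\|\ge\omega,\quad v:=\frac{Pu}\beta,\quad S:=R-\frac1\beta Ruv^\top,\quad t:=\Lambda\sqrt{k/N}.$$
Note that $Su=0$ and $\|S\|_F\le2\|R\|_F/\omega$. Run a trial with
$$\nu(z)^2:=\frac1{5\kappa^2}\sum_{B\in\{I,P,R,S,v^\top\}}\frac{\|Bz\|^2}{\|B\|_F^2},$$
where zero matrices are omitted. This seminorm is admissible because $\|BM\|_F\le\kappa\sqrt p\,\|B\|_F$. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of right singular vectors of $\Pi W$, and take
$$K:=\big\{x:\ \|RWx\|_\infty\le64\|RW\|_F/\sqrt N,\quad|\langle\phi_i,x\rangle|\le64\text{ for all }i\big\}.$$
The vectors defining these slabs have total squared norm at most $2N/64^2$, so $\gamma_N(K)\ge e^{-N/1024}$ by (F2).

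With $x$ from Lemma 4.1 and $\lambda$ from (4.2), we add $T$ to the selected columns and update
$$r':=-\lambda\Pi Wx,\qquad h':=\begin{cases}h,&\text{in a free step},\\h-\lambda RWx,&\text{in a projected step}.\end{cases}$$

**Lemma 4.3.** With conditional probability at least $1-e^{-\eta N}$, a step produces an aligned state with slack $k-N$ such that
$$\Phi'\le\Phi/2\qquad\text{and}\qquad\|h'-h\|_\infty\le C_1(k/N)\,\Phi.$$

*Proof.* Let $P_0$ be the orthogonal projection onto $E\cap v^\perp$. This space has dimension $k-1$ and is orthogonal to $u$. Given the past and $T$, the matrix $P_0A_T$ is therefore a shifted standard Gaussian matrix in that space. By (F4) and Lemma 4.1, with the stated probability we have (4.2) and
$$\sigma_{\min}(PA_T)\ge\sigma_{\min}(P_0A_T)\ge c_0\sqrt k,\qquad\|BW\|_F\le9\kappa\sqrt N\|B\|_F\tag{4.3}$$
for each of the five matrices $B$. The rest of the proof is deterministic.

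1) *The new state.* Let $V'$ be the span of $V$ and the columns of $A_T$. By (4.3), $E'=(V'+H)^\perp$ is the orthogonal complement in $E$ of $N$ independent vectors, so it has dimension $k-N$. Since $I-P-R$ maps into $V$, identity (4.2) gives
$$r-r'-(h'-h)\in V'\tag{4.4}$$
for both kinds of step. Hence $w-h'-r'\in V'$.

2) *Residual and displacement.* Since $x\in K$, we have $\|\Pi Wx\|\le64\|\Pi W\|_F$. Also $\|\Pi\|_F\le\sqrt{2k/\delta}$. By (4.2) and (4.3),
$$\|r'\|\le\frac{2304\kappa\|\Pi\|_F}{t\sqrt N}\|r\|\le\frac{C_1}\Lambda\|r\|.\tag{4.5}$$
In the same way,
$$\|h'-h\|_\infty\le\frac{2304\kappa\|r\|\,\|R\|_F}{tN}\le C_1\frac kN\Phi.$$

3) *Conditioning.* We have
$$R'=R-RA_T(PA_T)^+.$$
Indeed, $(PA_T)^+$ vanishes on $V+H$ and on $E'$, and $(PA_T)^+A_T=I$. So the right-hand side is the identity on $H$ and vanishes on $V$, on $E'$ and on the new columns.

Because $Su=0$ and $v^\top=v^\top P$,
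$$RA_T(PA_T)^+=SW(PA_T)^++\beta^{-1}Ruv^\top(PA_T)(PA_T)^+.$$
The matrix $(PA_T)(PA_T)^+$ is an orthogonal projection, so (4.3) yields
$$\|R'\|_F\le\Big(1+\frac{18\kappa}{\omega c_0}+\frac1\omega\Big)\|R\|_F\le\frac{C_2}\omega\|R\|_F.$$
This growth factor does not involve the selection level $t$. Combining it with (4.5) and $k/(k-N)\le3/2$ gives
$$\Phi'\le\frac{C_1}\Lambda\cdot\frac{C_2}\omega\cdot\frac32\,\Phi=\frac\Phi2.$$

4) *Alignment.* By (4.4), $P'r'=P'r=\beta\|r\|P'v$. Put $D:=\|P'v\|$, and choose $z\in\mathbb R^N$ with $\|v-PA_Tz\|=D$. Splitting this vector along $v$ and $E\cap v^\perp$ gives
$$|1-v^\top A_Tz|\le D,\qquad c_0\sqrt k\,\|z\|\le\|P_0A_Tz\|\le D.$$
Moreover $\|\tau\|\le2\Lambda\sqrt k$ and $\beta\Lambda\ge\omega\Lambda\ge9\kappa$, so
$$\|v^\top A_T\|\le\beta\|\tau\|+9\kappa\sqrt N\le3\beta\Lambda\sqrt k.$$
It follows that $1\le D(1+3\beta\Lambda/c_0)\le4\beta\Lambda D/c_0$. Using (4.5), we conclude that
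$$\|P'r'\|=\beta\|r\|D\ge\frac{c_0\|r\|}{4\Lambda}\ge\omega\|r'\|.$$
In particular $r'\ne0$, and the new state is aligned. ∎

Once the slack is bounded, a *closing step* removes the residual altogether.

**Lemma 4.4.** Consider a state with slack $k<3N_0$. By inspecting $k$ fresh columns, with conditional probability at least $1-e^{-\eta k}$ we obtain $h'\in H$ such that $w-h'$ is a combination of $s$ columns and $\|h'-h\|_\infty\le C_3\Phi$. The constant $C_3$ depends only on $\kappa$.

*Proof.* Take a set $T$ of $k$ fresh columns with $\|Rm_i\|\le2\kappa\|R\|_F$. Given the other columns, the distance from a column of $PA_T$ to their span is at least the absolute value of a shifted standard normal variable. So all $k$ distances are at least $1/(10k)$, except with probability $0.08$. The rows of $(PA_T)^+$ have the reciprocal distances as their norms, whence $\|(PA_T)^+\|\le10k^{3/2}$.

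Next, $\mathbb E\|RA_T\|_F^2\le5k\kappa^2\|R\|_F^2$. So $\|RA_T\|_F\le5\kappa\sqrt k\|R\|_F$, except with probability $0.2$. The total failure probability is below $e^{-1}\le e^{-\eta k}$.

Set $x:=(PA_T)^+r$. Then $P(r-A_Tx)=0$, that is, $r-A_Tx\in V+H$. With $h':=h+R(r-A_Tx)$, the vector $w-h'$ lies in the span of $V$ and $A_T$, and $\|h'-h\|\le(1+50\kappa k^2)k\Phi$. Since $k<3N_0$, the claim follows. ∎

**Algorithm 1** (accuracy $\varepsilon$). An attempt succeeds if it achieves the conclusion of Lemma 4.3 or Lemma 4.4. A failed attempt is discarded and repeated on fresh columns.

1. Set $V=\{0\}$, $h=0$, $r=w$, $k=s$ and $J:=\lceil\log_2((8C_1+C_3)/(\delta\varepsilon))\rceil$.
2. Make $J$ free steps of size $\lfloor s/(4J)\rfloor$.
3. While $k\ge3N_0$, make a projected step of size $\lfloor k/3\rfloor$.
4. Make the closing step and output $w-h$.

**Theorem 4.1.** For $\kappa\ge1$ and $\delta\in(0,1]$ there is $C=C(\kappa,\delta)$ with the following property. Suppose that $\varepsilon\in(0,1)$ and
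$$\|M\|\le\kappa\sqrt p,\qquad\delta n\le s\le n,\qquad n\ge C\log(2/\varepsilon),\qquad p\ge(2/\varepsilon)^Cn.$$
Fix a subspace $U\subseteq\mathbb R^n$ with $\dim U+s\ge n+1$ and a nonzero $w\in U$. With probability at least $1-e^{-3n}$, there is $\theta$ such that
$$\|\theta\|_0\le s,\qquad A\theta\in U,\qquad\|A\theta-w\|_\infty\le\varepsilon\|w\|/\sqrt n.$$

*Proof.* Shrink $U$ to dimension $n+1-s$, keeping $w$, and run Algorithm 1. Initially $Pr=r$ and $R$ is the orthogonal projection onto $H$. So the state is aligned, with potential
$$\Phi_0=\|w\|\sqrt{n-s}/s\le\|w\|/(\delta\sqrt n).$$

We have $J=O(\log(2/\varepsilon))$, with constants depending on $\kappa$ and $\delta$. For large $C$, the free steps therefore have size at least $\max\{N_0,s/(8J)\}$. They keep $k\ge3s/4$, so they are allowed. They leave $h=0$ and reduce the potential to at most $2^{-J}\Phi_0$.

Each projected step has $N\ge k/4$. It moves $h$ by at most $4C_1\Phi$ and at least halves $\Phi$. After the closing step,
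$$\|h\|_\infty\le(8C_1+C_3)2^{-J}\Phi_0\le\varepsilon\|w\|/\sqrt n,$$
and $w-h\in U$ is a combination of $s$ columns.

Finally, the step sizes are deterministic and add up to $s$, and every trial has $t^2\le8J\Lambda^2$. Lemma 4.2 applies with $Q=3e^{24J\Lambda^2}$, and $C_0Q\le(2/\varepsilon)^C$ for large $C$. ∎

**Remark 4.1.** Given $M$, an attempt needs only linear algebra and one Euclidean projection onto a polytope with $O(n)$ facets, so the construction is efficient.

A power of $1/\varepsilon$ in the bound on $p$ is unavoidable. Let $M=0$ and $\dim U=n+1-s$. The span of any $s$ columns meets $U$ in a uniformly random line, which passes within $\varepsilon\|w\|$ of $w$ with probability at most $\varepsilon^{n-s}$. The conclusion therefore has probability at most $(ep/s)^s\varepsilon^{n-s}$. For $s=n/2$, this forces $p$ to be of order at least $n/\varepsilon$.

### 4.3 Fitting the labels with one dataset

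Theorem 4.1 needs a separating score to start from. The next lemma supplies one, even for sublinear sparsity.

**Lemma 4.5.** For $\kappa\ge2$ there is $C=C(\kappa)$ with the following property. Suppose that
$$\sum_i\|m_i\|_4^4\le\kappa^4np,\qquad n\ge C,\qquad\log n\le s\le n,\qquad s\log(p/s)\ge Cn.$$
For each $y\in\{\pm1\}^n$, with probability at least $1-e^{-3n}$ there is $\theta$ with $\|\theta\|_0\le s$ and $\|A\theta-y\|_\infty\le1/2$.

*Proof.* The norm $\nu:=\|\cdot\|_4/(\kappa n^{1/4})$ is admissible by the Cauchy–Schwarz inequality. Put $t^2:=2^{21}\kappa^2n/s$, and use $L:=\lceil\log_2\log_2n\rceil$ stages of sizes $N_j:=\lfloor s/(2j^2)\rfloor$. Then $\sum_jN_j\le s$, and $N_j\ge\max\{N_0,s/(4j^2)\}$ for large $n$.

Start from $r_1:=y$, and stop early if a residual vanishes. At stage $j$, run a trial with $u=r_j/\|r_j\|$ and
$$K:=\{x:\|Wx\|_4^4\le16\,\mathbb E_\xi\|W\xi\|_4^4\}.$$
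Markov's inequality gives $\gamma_{N_j}(K)\ge15/16\ge e^{-N_j/1000}$. The triangle inequality, applied to the entrywise squares of the columns, gives
$$(\mathbb E_\xi\|W\xi\|_4^4)^{1/2}\le\sqrt3\sum_i\|W_i\|_4^2.$$
So a successful trial has $\|Wx\|_4\le11\kappa n^{1/4}\sqrt{N_j}$. By (4.2), the error $\zeta:=r_j-\lambda A_Tx$ satisfies
$$\|\zeta\|_4\le\frac{44\kappa n^{1/4}\|r_j\|}{t\sqrt{N_j}}.$$

Let $h_j$ be $\zeta$ with its entries clipped to $[-1/(8j^2),1/(8j^2)]$, and put $r_{j+1}:=\zeta-h_j$. Then $\|r_{j+1}\|\le8j^2\|\zeta\|_4^2$. In terms of $\rho_j:=\|r_j\|/\sqrt n$, these bounds and the choice of $t$ give
$$\rho_{j+1}\le j^4\rho_j^2/32.$$
Hence $z_j:=j^4\rho_j/2$ satisfies $z_1=1/2$ and $z_{j+1}\le z_j^2$. It follows that $z_{L+1}\le1/n$ and $\|r_{L+1}\|\le2/\sqrt n\le1/4$.

The coefficients $\lambda x$ of all stages form a vector $\theta$ with $\|\theta\|_0\le s$ and $y-A\theta=\sum_jh_j+r_{L+1}$. Since $\sum_j1/(8j^2)<1/4$, the error bound follows. Lemma 4.2 applies with $Q=3e^{3t^2}$, because $p\ge se^{Cn/s}\ge C_0Qn$ for large $C$. ∎

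## 5 Existence Threshold

We first allow an arbitrary first dataset. The matrix $M$ below may depend on $X$.

**Theorem 5.1.** Let $X$ be a fixed matrix of rank at least $s_1$. Let $Z=M+\sigma G$, where $G$ is standard Gaussian, $\sigma>0$, and $M$ is fixed with $\|M\|\le\kappa\sigma\sqrt{p_2}$. Let $\mu\in(0,1]$, take $C=C(\kappa,\delta)$ from Theorem 4.1, and suppose that
$$s_1+s_2\ge n+1,\qquad s_2\ge\delta n,\qquad n\ge C\log(4/\mu),\qquad p_2\ge(4/\mu)^Cn.$$
With probability at least $1-e^{-2n}$, the following holds for all $y$. If some $X\theta_1$ with $\|\theta_1\|_0\le s_1$ separates $y$ with margin $\mu$, then a common score separates $y$ and (1.1) has no global minimizer.

*Proof.* For each such $y$, fix $w=X\theta_1$ and an $s_1$-dimensional subspace $U\ni w$ spanned by $s_1$ columns of $X$. Apply Theorem 4.1 to $Z/\sigma$ with $s=s_2$ and $\varepsilon=\mu/2$. It gives a common score $w'$ with $y_iw_i'\ge\mu\|w\|/(2\sqrt n)>0$ for all $i$. The total failure probability is at most $2^ne^{-3n}\le e^{-2n}$. Now apply Lemma 3.1. ∎

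We can now answer the question in the introduction.

**Theorem 5.2.** For $\kappa\ge1$ there is $C=C(\kappa)$ with the following property. Let the rows of $[X~Z]$ be independent $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ has condition number at most $\kappa^2$. Suppose that $n\ge C$ and
$$\log n\le s_j\le n,\qquad s_j\log(p_j/s_j)\ge Cn,\qquad j=1,2.\tag{5.1}$$
With probability at least $1-e^{-n}$, for every $y\in\{\pm1\}^n$ and all $a,b,c>0$,
$$\text{problem (1.1) has a global minimizer}\iff s_1+s_2\le n.$$
If $s_1+s_2>n$, then on the same event every labeling is separated by a common score.

*Proof.* If $s_1+s_2\le n$, existence holds almost surely by Theorem 3.1 with $d=0$. This direction is also [16, Theorem 3.3].

Let $s_1+s_2>n$. By symmetry we may assume $s_2>n/2$, and by rescaling the data we may assume $I\preceq\Sigma\preceq\kappa^2I$. Condition (5.1) gives $p_j\ge s_je^{Cn/s_j}\ge Cn$. Write
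$$[X~Z]=[M_1~M_2]+[G_1~G_2],$$
where the two summands are independent, the first has independent $\mathcal N(0,\Sigma-I)$ rows, and the second is standard Gaussian.

Each $M_j$ is distributed as a standard Gaussian matrix times a matrix of norm at most $\kappa$. Its spectral norm and its entrywise $\ell_4$ norm are thus $\kappa$-Lipschitz functions of a standard Gaussian matrix. Their means are at most $\kappa(\sqrt n+\sqrt{p_j})$ and $\kappa(3np_j)^{1/4}$, respectively. By (F1) with deviation $2\kappa\sqrt n$, except with probability $2e^{-2n}$,
$$\|M_2\|\le4\kappa\sqrt{p_2},\qquad\sum_{i,l}(M_1)_{il}^4\le(4\kappa)^4np_1.$$

Condition on such $M_1,M_2$. By Lemma 4.5 and a union bound, except with probability $e^{-2n}$, every $y$ has an $s_1$-sparse $\theta_1$ with $\|X\theta_1-y\|_\infty\le1/2$. This score separates $y$ with margin $1/3$.

Now condition on $G_1$ as well. The matrix $X$ is fixed and almost surely has rank $n$, while $G_2$ is still standard Gaussian. Apply Theorem 5.1 with $4\kappa$ in place of $\kappa$, $\delta=1/2$ and $\mu=1/3$. The total failure probability is at most $4e^{-2n}\le e^{-n}$. ∎

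Since the theorem holds for all labelings at once, the labels may depend on the data in any way. The covariance assumption covers the synthetic design of [16, Example 5.1], in which $X$ has autoregressive rows and $Z=X+0.01G$. If $s_1$ and $s_2$ are proportional to $n$, condition (5.1) asks only that $p_j/n$ exceed a constant. If $s_j=o(n)$, Theorem 3.1 2) shows that $s_j\log(p_j/s_j)\ge Cn$ cannot be weakened beyond the value of $C$.

The threshold also limits the global convergence of the gradient projection Newton algorithm (GPNA) of [16].

**Corollary 5.1.** Suppose $s_1+s_2>n$ and the event of Theorem 5.2 occurs. For every $y$ there is $f_0>0$ such that GPNA, run without its stopping rule from any feasible point with $f<f_0$, has $\|\theta^k\|\to\infty$. Such starting points exist.

*Proof.* By [16, Lemmas 3.1 and 4.1], the objective does not increase along the iterates, and at any accumulation point the gradient vanishes on the support. By convexity, such a point minimizes $f$ on a coordinate subspace. The attained minima on coordinate subspaces form a finite nonempty set of positive numbers. Let $f_0$ be the smallest. Iterates started below $f_0$ then have no accumulation point. Such starting points exist because the infimum in (1.1) is $0$. ∎

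**Remark 5.1.** For $m$ jointly Gaussian datasets with pairwise agreement penalties, each satisfying (5.1), the same proof gives the threshold $s_1+\dots+s_m=(m-1)n$, with $C$ depending also on $m$. Up to this value, the column spaces almost surely meet only at $0$. Above it, every $s_j$ except possibly the smallest exceeds $n/2$. Apply Lemma 4.5 to the dataset with the smallest $s_j$. Then apply Theorem 4.1 to the others in turn, with $\varepsilon=1/(8m)$ and with $U$ the intersection of the $s_j$-dimensional column spaces chosen so far.

## 6 Conclusions and Future Work

The bound $s_1+s_2\le n$ in the existence theory of SLCoRe is exact for wide Gaussian datasets. One more feature lets the two classifiers agree perfectly on a score that separates any labeling, including pure noise. In this regime, perfect training accuracy and perfect agreement are no evidence of a shared signal, and no choice of the weights $a,b,c$ restores the minimizer.

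Our constants are large and have not been optimized, so the theorems make no numerical claim about the particular datasets in [16]. Two questions remain open: the critical value of $p_j/n$ when $s_1+s_2=n+1$, and the extension to designs without a Gaussian component.
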